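\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\A}{\mathcal A}
\newcommand{\Zp}{{\rm Z}^+}

\begin{document}

\title{Generalized tensor equations with leading Gaussian tensors and the rarity of $\Zp$-tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A system of generalized tensor equations (GTEs) has a real solution whenever its leading coefficient is a $\Zp$-tensor. We ask how rare these tensors are. For fixed even order $m\ge8$ and dimension $n\to\infty$, we prove that a Gaussian tensor is a $\Zp$-tensor with probability $\exp(-\Theta(n^{m/2+1}))$. For $m\ge10$ we find the constant up to a factor $(m-1)/(m-2)$. In odd order there are no $\Zp$-tensors. For odd $m\ge9$ we determine instead, with the exact constant, the worst-case probability that GTEs with a Gaussian leading tensor are unsolvable. In particular, a square Kostlan--Shub--Smale system of even degree $d\ge8$ has no real zero with probability $\exp\big(-(\frac{\log d}{2(d-1)!!}+o(1))n^{d/2+1}\big)$.
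\end{abstract}

\section{Introduction}

For a real tensor $\A=(a_{i_1\cdots i_m})$ of order $m$ and dimension $n$, let $\A x^{m-1}$ be the vector with components $\sum_{i_2,\dots,i_m}a_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m}$. The system of tensor equations
\begin{equation}\label{TE}
\A x^{m-1}=b
\end{equation}
has mostly been studied for structured coefficients, such as M-tensors \cite{DW}. Yan, Ling, Ling and He \cite{Y} considered the generalized tensor equations (GTEs)
\begin{equation}\label{GTE}
\A_1x^{m-1}+\A_2x^{m-2}+\cdots+\A_{m-1}x=b,
\end{equation}
and introduced the $\Zp$-tensors, those with no non-positive real Z-eigenvalue. They proved that all P-tensors are $\Zp$-tensors, and that \eqref{GTE} is solvable whenever $\A_1$ is one. Their experiments use random tensors. They remark that $\Zp$-tensors are hard to generate, and that they could not tell whether their samples were in the class.

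So how likely is a random tensor to be a $\Zp$-tensor? For odd $m$ the class is empty: a $\Zp$-tensor would give an even self-map of the sphere homotopic to the identity, whereas even maps have even degree (see also \cite{W}). The corresponding question in odd order is how likely \eqref{GTE} is to be unsolvable.

Earlier work mainly describes typical behavior. The mean number of real zeros of a Gaussian system was computed by Kostlan and by Shub and Smale \cite{SS}. Mean numbers of real eigenvectors were studied by Breiding \cite{Br} and Fyodorov \cite{Fy}. Subag \cite{Su} proved that the number of zeros concentrates as $n\to\infty$, so that the probability of having none tends to $0$. Kivimae \cite{Ki} proved concentration results for equilibria of random vector fields. The probability of having no real zero is well studied in one variable \cite{DPSZ} and for matrices. For even $n$, a Gaussian matrix has no real eigenvalue with probability $e^{-\Theta(\sqrt n)}$ \cite{KP}. Thus $\Zp$-matrices are far more common than P-matrices, whose probability is at most $2^{-n}$. For nonlinear square systems in high dimension, we know of no earlier result giving even the order of the exponent.

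In this paper, a \emph{Gaussian tensor} has independent $N(0,1)$ entries. Our first result is that, for even $m\ge10$,
\begin{equation}\label{main1}
\frac{\log(m-1)}{2(m-1)!!}-o(1)\le\frac{-\log\P(\A\text{ is a $\Zp$-tensor})}{n^{m/2+1}}\le\frac{m-1}{m-2}\cdot\frac{\log(m-1)}{2(m-1)!!}+o(1).
\end{equation}
The exponent has the same order for P-tensors, in contrast with the matrix case. Our second result is that, for odd $m\ge9$ and Gaussian $\A_1$,
\begin{equation}\label{main2}
\sup_{\A_2,\dots,\A_{m-1},b}\P\big(\eqref{GTE}\text{ is unsolvable}\big)=\exp\Big(-\Big(\frac{\log(m-1)}{2(m-2)!!}+o(1)\Big)n^{(m+1)/2}\Big).
\end{equation}
For $m=7,8$ we obtain the order of the exponent. We do not settle $m\le6$, although for $m=4,6$ we obtain the order for $\Zp$-tensors with a margin.

The lower bounds on these probabilities come from shifting the Gaussian measure. For the upper bounds, we show that solutions survive every large perturbation of the harmonic part of the tensor, and apply Gaussian isoperimetry. The use of many well spread points to strengthen concentration is an idea from spin glass theory (see \cite{HS}), and second moments for random systems are used in \cite{Su}. The difficulty here is that a typical zero of a square system is badly conditioned. We therefore work with an exponentially rare family of well conditioned approximate zeros, and prove that it is still well spread.

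Section~\ref{s2} collects the tools. Section~\ref{s3} constructs approximate solutions, and Section~\ref{s4} turns them into exact ones. The probability estimates are completed in Section~\ref{s5}, and Section~\ref{s6} lists what remains open.

\medskip
\noindent{\bf Notation}. The order $m$ is fixed and $n$ is large. We put
\[
d=m-1,\qquad p=\lceil d/2\rceil,\qquad N=\frac{n^{p+1}}{2(2p-1)!!}.
\]
Positive constants $c,C$ may depend on $m$ and other fixed parameters, but never on $n$ or on the lower-order terms of \eqref{GTE}. We write $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. Integrals over the unit sphere $S\subset\R^n$, and the norms $\|\cdot\|_1,\|\cdot\|_2$, refer to the uniform probability measure. Derivatives in $x\in\R^n$ are denoted by $D$.

\section{Preliminaries}\label{s2}

We first recall the classes of tensors involved, then some facts on harmonics and Gaussian measures, and finally prove two auxiliary estimates.

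\begin{definition}
The \emph{margin} of $\A$ is $\mu(\A)=\min\{\|\A x^d+tx\|:x\in S,\ t\ge0\}$. As in \cite{Y}, $\A$ is a \emph{$\Zp$-tensor} if $\mu(\A)>0$, and is \emph{strictly positive definite} if $(x-y)^\top(\A x^d-\A y^d)>0$ for all $x\ne y$.
\end{definition}

The positive definite tensors, the P-tensors and the strong P-tensors all lie between these two classes \cite[Section 2]{Y}.

For a homogeneous polynomial map $f$, let $\|f\|_B$ be the least Frobenius norm of a tensor representing it (the Bombieri norm). If $\A$ is Gaussian, then $F(x)=\A x^d$ is a standard Gaussian vector for this norm.

The following facts on harmonics are classical \cite{AH}. Let $\mathcal H_i$ be the harmonic forms of degree $i$, so $\dim\mathcal H_i=(1+O(1/n))n^i/i!$. The forms of degree $k$ split into the spaces $\|x\|^{2a}\mathcal H_i$ with $i+2a=k$. These are orthogonal for both $\|\cdot\|_B$ and $\|\cdot\|_2$, and on each of them
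\begin{equation}\label{eig}
\|f\|_2^2=\lambda_{k,i}\|f\|_B^2,\qquad\lambda_{k,i}=\frac{k!}{2^aa!\;n(n+2)\cdots(n+k+i-2)}.
\end{equation}
The largest $\lambda_{d,i}$, denoted by $\lambda$, has $i\in\{0,1\}$, and $n/(2\lambda)\sim N$. Every form $f$ of degree $k\le d$ satisfies, for $j\le k$,
\begin{equation}\label{der}
\int\|D^jf\|_F^2\le Cn^j\|f\|_2^2,\qquad\int\|D^jf\|_F^2\le Cn^{-\lceil(k-j)/2\rceil}\|f\|_B^2.
\end{equation}
The first bound follows from Euler's identity and the eigenvalues $i(i+n-2)$ of the spherical Laplacian. The second follows from \eqref{eig} and $\sum_i\|\partial_if\|_B^2=k^2\|f\|_B^2$. Hypercontractivity on the sphere \cite{Be} gives
\begin{equation}\label{hyp}
\|Q\|_2\le C\|Q\|_1\quad\text{for all polynomials $Q$ of degree at most $2d$}.
\end{equation}

For $x,x'\in S$, put $q=x^\top x'$ and $\zeta=|q|+n^{-1/2}$. The reproducing kernel of $\mathcal H_i$ in $L^2(S)$ is $\rho_i(q)\dim\mathcal H_i$. Here $\rho_i(q)=\E(q+\sqrt{q^2-1}\,\omega)^i$, with $\omega$ a coordinate of a uniform unit vector in $\R^{n-1}$. Hence the coefficient of $q^{i-2a}$ in $\rho_i$ is $O(n^{-a})$, and $\rho_i\to q^i$ coefficientwise. Let $\rho=\rho_d$. Let $\Pi$ be the orthogonal projection of $L^2(S)$ onto the polynomials of degree at most $2d$, and let $K(q)$ be its kernel. Then
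\begin{equation}\label{geg}
|\rho^{(j)}(q)|\le C\zeta^{d-j}\quad(j=0,1,2),\qquad|K(q)|\le C(n\zeta)^{2d}.
\end{equation}

Write $F=G+R$, where $G$ is the projection of $F$ onto $\mathcal H_d^n$. Then $G$ and $R$ are independent. The components of $G$ are independent, with covariance $\alpha\rho(q)$ on $S$, where $\alpha=\lambda_{d,d}\dim\mathcal H_d=1-O(1/n)$ and $\alpha\le1$. In particular $\E\|R\|_2^2=n(1-\alpha)\le C$. For $v\perp x$ and $v'\perp x'$, differentiation gives
\begin{equation}\label{cov}
\begin{aligned}
\E\,\partial_vG_i(x)\,G_i(x')&=\alpha\rho'(q)\,v^\top x',\\
\E\,\partial_vG_i(x)\,\partial_{v'}G_i(x')&=\alpha\rho'(q)\,v^\top v'+\alpha\rho''(q)(v^\top x')(x^\top v').
\end{aligned}
\end{equation}
So $DG(x)|_{x^\perp}$ is independent of $G(x)$, and has independent entries of variance $\alpha\rho'(1)\to d$. The spectral norm of a Gaussian tensor has mean at most $C\sqrt n$ \cite{TS}. By Jensen's inequality,
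\begin{equation}\label{sup}
\E\max_{j\le d}\sup_{x\in S}\|D^jf(x)\|\le C\sqrt n\qquad\text{for $f=F$ and for $f=G$}.
\end{equation}

\begin{theorem}[Gaussian isoperimetry \cite{Le}]\label{iso}
Let $Z$ be a standard Gaussian vector and $u\ge0$. If $\P(Z\in\mathcal S)\ge1/2$, then $\P({\rm dist}(Z,\mathcal S)\ge u)\le e^{-u^2/2}$. If $f$ is $L$-Lipschitz, then $\P(f(Z)\ge\E f(Z)+u)\le e^{-u^2/(2L^2)}$.
\end{theorem}

\begin{theorem}[Hermite expansions \cite{Ja}]\label{herm}
Let $Z,Z'$ be jointly Gaussian standard vectors with cross-covariance $\Sigma$. Let $X=\sum X_k$ and $X'=\sum X_k'$ be the Hermite expansions of square integrable functions of $Z$ and of $Z'$. Identify $X_k$ with a symmetric $k$-tensor $\hat X_k$ such that $\|\hat X_k\|_F^2=\E X_k^2$.
\begin{itemize}
\item[(i)] Terms of different degrees are uncorrelated, and $\E X_kX_k'=\langle\hat X_k,\Sigma^{\otimes k}\hat X_k'\rangle$.
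\item[(ii)] (Nelson) For $0\le\theta\le1$, $\sum_k\theta^k\E X_k^2\le(\E|X|^{1+\theta})^{2/(1+\theta)}$.
\end{itemize}
\end{theorem}

The next proposition bounds the cost of making a Jacobian well conditioned in prescribed directions. For $M_0=0$ and scalar $B$, the translation of the Wishart density used in its proof is classical \cite{Ed}.

\begin{proposition}\label{plant}
Let $M=M_0+\sigma\Gamma$, where $M_0$ is a fixed $k\times k$ matrix, $\sigma\ge1$, and $\Gamma$ has independent $N(0,1)$ entries. For every fixed matrix $B$ with $k$ rows,
\[
\P\big(\|M^{-1}B\|\le1\big)\ge\tfrac12\exp(-243\|B\|_F^2).
\]
\end{proposition}

\begin{proof}
We may assume $B\neq0$ and, dividing $M$ and $B$ by $\sigma$, that $\sigma=1$. By the polar decomposition \cite{Mu}, the matrix $Y=MM^\top$ has a density on the positive definite cone proportional to
\[
(\det Y)^{-1/2}e^{-{\rm tr}Y/2}\phi(Y),\qquad\phi(Y)=\int_{O(k)}\exp{\rm tr}(M_0^\top Y^{1/2}O)\,dO.
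\]
If $Y\preceq Y'$, then $Y^{1/2}=Y'^{1/2}U$ with $\|U\|\le1$. The integral is convex in $U$ and equals $\phi(Y')$ for orthogonal $U$. Every contraction is a convex combination of orthogonal matrices, so $\phi(Y)\le\phi(Y')$.

The event in question is $Y\succeq BB^\top$. Translating the density by $BB^\top$ shows that its probability is at least
\[
e^{-\|B\|_F^2/2}\,\E\det(I+B^\top Y^{-1}B)^{-1/2}\ge e^{-\|B\|_F^2/2}\,\E\,e^{-\|M^{-1}B\|_F^2/2}.
\]
It remains to show that $\|M^{-1}B\|_F\le22\|B\|_F$ with probability at least $1/2$. We argue as in \cite{SST}. The norm of the first column of $M^{-1}$ is the reciprocal of the distance from the first row of $M$ to the span of the others. After a rotation, this gives $\P(\|M^{-1}w\|\ge u)\le\|w\|/u$ for every fixed $w$.

Take $w=Bg$, with $g$ an independent standard Gaussian vector. Given $M$, the Paley--Zygmund inequality yields $\|M^{-1}Bg\|\ge\frac12\|M^{-1}B\|_F$ with probability at least $3/16$. Hence $\frac3{16}\P(\|M^{-1}B\|_F\ge2u)\le\|B\|_F/u$. Now take $u=11\|B\|_F$.
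\end{proof}

Put $\ell_d=\log d$ for $d\ge5$, and $\ell_3=1/3$. The value $d=4$ is not used below.

\begin{lemma}\label{scalar}
If $0<\ell<\ell_d$, then for $0<|q|\le1$,
\[
\psi(q):=\tfrac12\log(1+q^2+\cdots+q^{2d-2})-\ell\frac{|q|^d}{1+|q|^d}>0.
\]
\end{lemma}

\begin{proof}
For $d=3$, use $\frac12\log(1+q^2)\ge q^2/3$. For $d\ge5$, put $z=|q|^d$. By the arithmetic--geometric mean inequality, the sum is at least $1+(d-1)z$. So it suffices to show that $f(z)=\log(1+(d-1)z)-\frac{2z}{1+z}\log d$ is nonnegative on $[0,1]$.

We have $f(0)=f(1)=0$, and $f'$ has the sign of the quadratic
\[
(d-1)(1+z)^2-2(1+(d-1)z)\log d.
\]
For $d\ge5$ this is positive at $0$ and negative at $1$. Hence $f$ first increases and then decreases.
\end{proof}

\section{Approximate solutions}\label{s3}

This section deals with $G$ alone. We show that the approximate solutions of $G(x)=y(x)$ are so well spread that no harmonic perturbation is large at all of them. This remains true if we impose an exponentially unlikely condition on the Jacobian.

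\begin{theorem}\label{spread}
Fix $0<\ell<\ell_d$ and $a>0$. There are $\gamma,C>0$ such that the following holds for large $n$. Let $A\subset S$ have measure at least $a$, and let $y:A\to\R^n$ satisfy $\|y(x)\|^2\le\ell n$. For $x\in A$, let $\mathcal E_x$ be an event determined by $DG(x)|_{x^\perp}$, with $\P(\mathcal E_x)\ge e^{-\gamma n}$. All these data are deterministic and jointly measurable. Suppose that $d\ge6$, or that $d\in\{3,5\}$ and every $\mathcal E_x$ is the sure event.

Then, with probability at least $3/4$, for every $H\in\mathcal H_d^n$ there is an $x\in A$ such that $\mathcal E_x$ occurs,
\begin{equation}\label{site}
\|G(x)-y(x)\|\le\frac1n,\qquad\sum_{j=0}^dn^{-j}\|D^jH(x)\|_F^2\le Cn^{1-d}\|H\|_B^2.
\end{equation}
\end{theorem}

\begin{proof}
We choose $\gamma\le1$ in Step 3. The constants in Steps 1 and 2 do not depend on it.

\emph{Step 1: weights.} Let $\varepsilon=n^{-2}$, and let $\varphi_v$ be the density of $N(0,vI_n)$. For $x\in A$ define
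\[
W(x)=\frac{\varphi_{\varepsilon^2}(G(x)-y(x))}{\varphi_{\alpha+\varepsilon^2}(y(x))},\qquad V(x)=\frac{{\bf 1}_{\mathcal E_x}}{\P(\mathcal E_x)},\qquad X(x)=W(x)V(x).
\]
Put $X=0$ outside $A$. The variables $W(x)$ and $V(x)$ are independent and have mean $1$.

Consider two weights $W,W'$ of this form, with targets $y,y'$, built from $N(0,\alpha I)$ vectors with cross-covariance $\theta\alpha I$. Add independent $N(0,\varepsilon^2I)$ noise to both vectors. Then $\E WW'$ is their joint density at $(y,y')$ divided by the product of the marginal densities. Using $2|y^\top y'|\le\|y\|^2+\|y'\|^2\le2\ell n$, we get
\begin{equation}\label{pair}
\E WW'\le C(1-r^2)^{-n/2}\exp\Big(\frac{\ell nr}{1+r}\Big),\qquad r=\frac{|\theta|\alpha}{\alpha+\varepsilon^2}.
\end{equation}

Let $Z(x)\in\R^n\otimes(\R\oplus x^\perp)$ be the pair $(G(x),DG(x)|_{x^\perp})$, normalized to be standard Gaussian. Expand $X(x)=\sum_kX_k(x)$ in Hermite polynomials of $Z(x)$, and put $X_{\ge j}=\sum_{k\ge j}X_k$. By independence, $\sum_k\theta^k\E X_k(x)^2$ is the product of the corresponding sums for $W$ and $V$. The first is bounded by \eqref{pair}. The second is at most $e^{2\gamma n\theta}$, by Theorem~\ref{herm}(ii). Thus
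\begin{equation}\label{gen}
\sum_k\theta^k\E X_k(x)^2\le Ce^{Cn\theta}\qquad(0\le\theta\le1/2).
\end{equation}
Put $a_k=\int\E X_k^2$. Taking $\theta=1/n$, and then $\theta=\kappa+1/n$ for $0\le\kappa\le1/4$, we obtain
\begin{equation}\label{tail}
\sum_{k\le2}\E X_k(x)^2\le Cn^2,\qquad\sum_{k\ge j}\kappa^ka_k\le C(n\kappa)^je^{Cn\kappa}.
\end{equation}

We claim that
\begin{equation}\label{claim}
{\rm Var}\int X=o(1),\qquad\E\|\Pi X_{\ge3}\|_2^2\le Cn^2.
\end{equation}
These two quantities equal, respectively,
\[
\iint\E X_{\ge1}(x)X_{\ge1}(x')\qquad\text{and}\qquad\iint K(q)\,\E X_{\ge3}(x)X_{\ge3}(x').
\]
The overlap $q$ has density at most $\sqrt n(1-q^2)^{(n-3)/2}$. We split both integrals at $|q|=\delta$, for a small constant $\delta$.

\emph{Step 2: small overlaps.} Suppose first that $d\ge6$. Let $w,w'$ be the unit vectors along $x'-qx$ and $x-qx'$. By \eqref{geg} and \eqref{cov}, the cross-covariance of $Z(x)$ and $Z(x')$ is $\Sigma=\Sigma_1+\Sigma_2$, where $\Sigma_2$ is a multiple of $I_n\otimes ww'^\top$ and
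\[
\|\Sigma\|,\ \|\Sigma_2\|\le\kappa,\qquad\|\Sigma_1\|\le\zeta\kappa,\qquad\kappa:=C\zeta^{d-2}.
\]
Theorem~\ref{herm}(i) shows that the average of $|\E X_k(x)X_k(x')|$ over pairs with overlap $q$ is at most $\kappa^ka_k$.

For $k\ge2$ we can gain a factor $\zeta^2$. Write $\Sigma^{\otimes2}=\Sigma_1\otimes\Sigma_1+\Sigma_2\otimes\Sigma+\Sigma_1\otimes\Sigma_2$, and let $\pi_w$ project one tensor factor onto $\R^n\otimes w$. Then
\[
|\E X_k(x)X_k(x')|\le\kappa^k\big(\zeta^2\|\hat X_k(x)\|_F\|\hat X_k(x')\|_F+2\|\pi_w\hat X_k(x)\|_F\|\pi_{w'}\hat X_k(x')\|_F\big).
\]
Given $x$ and $q$, the vector $w$ is uniform on the unit sphere of $x^\perp$. So the average of $\|\pi_w\hat X_k(x)\|_F^2$ is at most $a_k/(n-1)$, and likewise for $x'$. By Cauchy--Schwarz and $1/n\le\zeta^2$, the average of $|\E X_k(x)X_k(x')|$ is at most $C\zeta^2\kappa^ka_k$.

Choose $\delta$ so small that $|q|\le\delta$ implies $\kappa\le1/4$ and $e^{Cn\kappa}\le Ce^{nq^2/8}$ in \eqref{tail}. On this range, the integral of $\zeta^je^{Cn\kappa}$ against the density of $q$ is $O(n^{-j/2})$ for each fixed $j$. By \eqref{geg} and \eqref{tail}, its contributions to the two integrals are at most
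\[
Cn\cdot n^{-(d-2)/2}=o(1)\qquad\text{and}\qquad Cn^{2d+3}n^{-(2d+2+3(d-2))/2}=Cn^{5-d/2}\le Cn^2.
\]

If $V\equiv1$, then $X(x)$ depends only on $G(x)$, and we may use the bound $\kappa^ka_k$ with $\kappa=C\zeta^d$. The contributions are then $O(n^{1-d/2})$ and $O(n^{3-d/2})$, which suffices for $d\ge3$.

\emph{Step 3: large overlaps.} For $j\in\{1,3\}$, \eqref{tail} gives
\[
|\E X_{\ge j}(x)X_{\ge j}(x')|\le\E X(x)X(x')+Cn^2.
\]
On $A\times A$ we have $\E X(x)X(x')\le e^{2\gamma n}\E W(x)W(x')$. Apply \eqref{pair} with $\theta=\rho(q)$, noting that $1-r^2\ge\max\{1-\rho(q)^2,\varepsilon^2/2\}$. The polynomial $(1-\rho(q)^2)/(1-q^2)$ converges uniformly on $[-1,1]$ to $1+q^2+\cdots+q^{2d-2}$. Therefore $\E X(x)X(x')$, multiplied by the density of $q$, is at most
\[
n^C\exp\big(n(2\gamma-\psi(q)+o(1))\big),
\]
uniformly in $q$. By Lemma~\ref{scalar}, we can choose $\gamma$ with $3\gamma\le\min_{\delta\le|q|\le1}\psi(q)$. Since $|K|\le Cn^{2d}$, the range $|q|\ge\delta$ contributes an exponentially small amount to both integrals. This proves \eqref{claim}.

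\emph{Step 4: choice of the point.} A Gaussian computation gives $\E[X(x)\|G(x)-y(x)\|^2]\le Cn\varepsilon^2$ for $x\in A$. So the integral of $X$ over the points with $\|G-y\|>1/n$ has mean $O(1/n)$. Also $\E\int X\ge a$, and $\E\|\Pi X\|_2^2\le Cn^2$ by \eqref{tail} and \eqref{claim}. Hence, with probability at least $3/4$,
\[
\int_{A'}X\ge\frac a2,\qquad\|\Pi X\|_2\le Cn,\qquad\text{where }A'=\{x\in A:X>0,\ \|G-y\|\le1/n\}.
\]

Assume this, and let $H\in\mathcal H_d^n$ be arbitrary. The polynomial $Q=\sum_jn^{-j}\|D^jH\|_F^2$ is nonnegative and has degree at most $2d$. By \eqref{hyp}, \eqref{der} and \eqref{eig},
\[
\int XQ\le\|\Pi X\|_2\|Q\|_2\le Cn\|Q\|_1\le Cn\|H\|_2^2\le Cn^{1-d}\|H\|_B^2.
\]
So some $x\in A'$ satisfies \eqref{site}. The event $\mathcal E_x$ occurs because $X(x)>0$.
\end{proof}

\section{Existence of solutions}\label{s4}

Both of our questions reduce to an equation
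\begin{equation}\label{hom}
F(z)+e(z,s)=0,\qquad z\ne0,\quad s>0,
\end{equation}
with a deterministic polynomial map $e$. We define $e$, a number $s_0\in[1,2]$, and the vector $\nu(x)=\partial_se(x,s_0)$ as follows.

{\bf Case (i): $m$ even.} Put $e(z,s)=sz$ and $s_0=1$, so $\nu(x)=x$. If \eqref{hom} is solvable, then $\A$ is not a $\Zp$-tensor.

{\bf Case (ii): $m$ odd.} Consider \eqref{GTE} with $\A_1=\A$. If $b=0$ it has the solution $0$, so assume $b\ne0$. Put $e_k(z)=t^k\A_{k+1}z^{d-k}$ for $1\le k<d$ and $e_d=-t^db$, where $t>0$ is chosen so that $\sum_k\|e_k\|_2^2=1$. Let $e(z,s)=\sum_ks^ke_k(z)$. If $(z,s)$ solves \eqref{hom}, then $z/(ts)$ solves \eqref{GTE}. The Gram matrix of the functions $ks^{k-1}$ on $[1,2]$ is positive definite, so we can choose $s_0$ with $\|\nu\|_2\ge c$.

We first control the non-harmonic part $R$. The main term of our estimates comes from here.

\begin{lemma}\label{reg}
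Fix $\ell>0$. There is a constant $C_1$ such that, outside an event of probability at most $e^{-(\ell-o(1))N}$,
\begin{itemize}
\item[(a)] $\|R\|_2^2\le\ell n$;
\item[(b)] $\int\|D^jR\|_F^2\le C_1n^j$ for $2\le j\le d$;
\item[(c)] $\int\|DR(x)^\top x\|^2\le C_1n$ in Case (i), and $\int\|DR\|_F^2\le C_1n$ in Case (ii).
\end{itemize}
\end{lemma}

\begin{proof}
Each left side is the square of a seminorm of $R$, to which we apply Theorem~\ref{iso}. In (a) the mean is $O(1)$ and the squared Lipschitz constant is $\lambda$. So (a) fails with probability at most $\exp(-(\sqrt{\ell n}-C)^2/(2\lambda))=e^{-(\ell-o(1))N}$.

By \eqref{der}, $\int\|D^jR\|_F^2$ has mean at most $Cn^j$. For large $C_1$, it exceeds $C_1n^j$ with probability at most $\exp(-cC_1n^{\lceil(d+j)/2\rceil})$. We have $\lceil(d+j)/2\rceil\ge p+1$ if $j\ge2$, and also if $j=1$ and $d$ is even.

Finally, $x\mapsto DR(x)^\top x$ is represented by $d$ times a transpose of the least-norm tensor of $R$. So the remaining seminorm has squared Lipschitz constant at most $d^2\lambda$, and its square has mean at most $Cn$. For large $C_1$, all failure probabilities in (b) and (c) are thus at most $e^{-\ell N}$.
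\end{proof}

Near a point $x\in S$ we use the coordinates $u=(v,\sigma)\in x^\perp\oplus\R$. For a polynomial map $f(z,s)$ of degree at most $d$, write
\[
f\big(x+n^{-1/2}v,\ s_0+\sigma\big)=\sum_{j=0}^dT_j^f\,u^{\otimes j},
\]
where the symmetric Taylor coefficient $T_j^f$ is regarded as an $n\times n^j$ matrix. We abbreviate $T_j=T_j^{R+e}$, and put $y(x)=-R(x)-e(x,s_0)$.

\begin{lemma}\label{setA}
Let $\ell<\ell'$, and let $R$ satisfy (a)--(c). There are constants $a,L>0$ such that, on a set $A\subset S$ of measure at least $a$,
\begin{equation}\label{A}
\|y\|^2\le\ell'n,\qquad\|\nu\|\ge1/L,\qquad\|\nu^\top T_1\|\le L,\qquad\|T_j\|_F\le L\quad(2\le j\le d).
\end{equation}
\end{lemma}

\begin{proof}
By (b) and \eqref{der}, $\int\|T_j\|_F^2\le C$ for $j\ge2$. The last column of $T_1$ is $\nu$. In Case (i), (c) gives $\int\|\nu^\top T_1\|^2\le C$. In Case (ii), (c) and \eqref{der} give $\int\|\nu^\top T_1\|\le\int\|T_1\|_F^2\le C$. By Markov's inequality, the last two conditions of \eqref{A} fail on a set of measure $O(1/L)$. So it suffices to satisfy the first two on a set whose measure is bounded below independently of large $L$.

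In Case (i), $\|\nu\|=1$. By (a), the first condition holds on a set of measure at least $1-\ell/\ell'-o(1)$.

In Case (ii), \eqref{hyp} and the Paley--Zygmund inequality give $\|\nu(x)\|\ge c$ on a set of measure at least $c$. The mean $\bar R$ of $R$ on $S$ satisfies $\|\bar R\|^2\le\ell n$. By (c) and the Poincar\'e inequality, $\|R-\bar R\|_2\le C$. Also $\|e(\cdot,s_0)\|_2\le C$. So the first condition fails only on a set of measure $O(1/n)$.
\end{proof}

We now come to the existence theorem. Its bound is uniform in the lower-order terms.

\begin{theorem}\label{exist}
Let $m\ge7$ and $0<\ell<\log d$. There is $\tau>0$ such that, for large $n$,
\[
\P\big(\eqref{hom}\text{ is unsolvable}\big)\le e^{-(\ell-o(1))N}+e^{-\tau n^{d-2}/2}.
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{reg}, we may condition on an $R$ satisfying (a)--(c). Choose $\ell'\in(\ell,\log d)$ and take $A,a,L$ from Lemma~\ref{setA}. Take $\gamma$ from Theorem~\ref{spread}, applied with $\ell'$ and $a$.

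For $x\in A$, let $\pi$ be the orthogonal projection onto $\nu^\perp$, and put
\[
M=D(G+R+e)(x,s_0)|_{x^\perp},\qquad B=\eta\,\pi\,[\,I,\ \sqrt n\,T_2,\ \dots,\ \sqrt n\,T_d\,].
\]
Then $\pi M:x^\perp\to\nu^\perp$ is a square matrix of the kind considered in Proposition~\ref{plant}. The matrix $B$ is deterministic, and $\|B\|_F^2\le\eta^2(1+dL^2)n$. Fix $\eta>0$ so small that, for large $n$, the event
\[
\mathcal E_x=\{\|(\pi M)^{-1}B\|\le1\}
\]
has probability at least $e^{-\gamma n}$.

By Theorem~\ref{spread} and \eqref{sup}, there is a set $\mathcal S\subset\mathcal H_d^n$ of Gaussian measure at least $1/2$ on which the conclusion of Theorem~\ref{spread} holds and $\sup_S\|D^jG\|\le C\sqrt n$ for all $j$. Let $G\in\mathcal S$, and let $H\in\mathcal H_d^n$ satisfy $\|H\|_B^2\le\tau n^{d-2}$. We show that \eqref{hom} is solvable for $F=G+H+R$, provided $\tau$ is a small enough constant. Theorem~\ref{iso} then finishes the proof.

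Take $x$ from Theorem~\ref{spread}, and put $J=T_1^{G+R+e}=[\,n^{-1/2}M,\ \nu\,]$. The equation $J(v,\sigma)=w$ has the unique solution
\[
v=\sqrt n\,(\pi M)^{-1}\pi w,\qquad\sigma\|\nu\|^2=\nu^\top w-n^{-1/2}\nu^\top Mv.
\]
By \eqref{A}, $1/L\le\|\nu\|\le\sqrt L$. Together with the bound on $DG$, \eqref{A} also gives $n^{-1/2}\|\nu^\top M\|\le C$. Hence
\[
\|J^{-1}w\|\le C\big(\sqrt n\,\|(\pi M)^{-1}\pi w\|+\|w\|\big).
\]
Since $\mathcal E_x$ occurs, it follows that
\begin{equation}\label{Jinv}
\|J^{-1}\|\le C\sqrt n,\qquad\|J^{-1}T_j\|\le C\quad(2\le j\le d).
\end{equation}

Now expand $\Phi(u)=(G+H+R+e)(x+n^{-1/2}v,\,s_0+\sigma)$:
\[
\Phi(u)=Ju+\big(G(x)-y(x)\big)+\sum_{j\ge2}T_ju^{\otimes j}+\sum_{j\ge2}T_j^Gu^{\otimes j}+\sum_{j\ge0}T_j^Hu^{\otimes j}.
\]
For $j\ge2$ we have $\|T_j^Gu^{\otimes j}\|\le Cn^{-1/2}\|u\|^j$. By \eqref{site}, $\|G(x)-y(x)\|\le1/n$ and $\|T_j^H\|_F\le C\sqrt{\tau/n}$ for all $j$. With \eqref{Jinv}, this gives
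\[
\|u-J^{-1}\Phi(u)\|\le C_2\big(\|u\|^2+\sqrt\tau+n^{-1/2}\big)\qquad(\|u\|\le1),
\]
where $C_2\ge1$ does not depend on $\tau$.

Put $\varrho=1/(2C_2)$ and $\sqrt\tau=\varrho/(4C_2)$. For large $n$, the map $u\mapsto u-J^{-1}\Phi(u)$ sends the closed ball of radius $\varrho$ into itself. By Brouwer's theorem, $\Phi$ has a zero in this ball. At that zero, $z=x+n^{-1/2}v\ne0$ and $s=s_0+\sigma\ge1/2$.
\end{proof}

\section{Probability estimates}\label{s5}

Note that $d-2=p+1$ for $m=7,8$, while $d-2>p+1$ for $m\ge9$. Letting $\ell\uparrow\log d$ in Theorem~\ref{exist}, we obtain
\begin{equation}\label{upper}
\P\big(\eqref{hom}\text{ is unsolvable}\big)\le\begin{cases}e^{-cN},&m=7,8,\\ e^{-(\log d-o(1))N},&m\ge9.\end{cases}
\end{equation}

For the opposite bounds we use the shifts
\[
h_\ell(x)=\sqrt{\ell n}\,\|x\|^{d-1}x\quad(m\text{ even}),\qquad h_\ell(x)=-\sqrt{\ell n}\,\|x\|^d(0,\dots,0,1)^\top\quad(m\text{ odd}).
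\]

\begin{lemma}\label{shift}
If a set $\mathcal B$ satisfies $\P(F+h_\ell\in\mathcal B)\ge1/2$, then $\P(F\in\mathcal B)\ge e^{-(\ell+o(1))N}$.
\end{lemma}

\begin{proof}
Write $h=h_\ell$. By \eqref{eig}, $\|h\|_B^2=\ell n/\lambda\sim2\ell N$. Translation of the Gaussian density gives
\[
\P(F\in\mathcal B)=\E\big[{\bf 1}_{\mathcal B}(F+h)\exp(-\langle F,h\rangle_B-\|h\|_B^2/2)\big].
\]
It remains to note that $|\langle F,h\rangle_B|\le2\|h\|_B$ with probability at least $3/4$.
\end{proof}

We begin with even order.

\begin{theorem}\label{even}
Let $\A$ be a Gaussian tensor of even order $m$.
\begin{itemize}
\item[(i)] If $m\ge8$, then $\A$ is a $\Zp$-tensor with probability $\exp(-\Theta(n^{m/2+1}))$. The same holds for P-tensors, strong P-tensors, positive definite tensors and strictly positive definite tensors.
\item[(ii)] If $m\ge10$, then \eqref{main1} holds.
\item[(iii)] If $m\ge4$ and $\beta>0$ is fixed, then $\P(\mu(\A)\ge\beta\sqrt n)=\exp(-\Theta(n^{m/2+1}))$.
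\end{itemize}
\end{theorem}

\begin{proof}
The upper bounds on the probabilities in (i) and (ii) follow from \eqref{upper}.

For the upper bound in (iii), use Lemmas~\ref{reg} and~\ref{setA} with $\ell=1/5$ and $\ell'=1/4$, and Theorem~\ref{spread} with sure events. Suppose that $G$ satisfies the conclusion of that theorem and $\|H\|_B^2\le\tau n^d$. Then some $x\in S$ has
\[
\|(G+H+R)(x)+x\|\le1/n+C\sqrt{\tau n}<\beta\sqrt n,
\]
provided $\tau$ is small. By Theorem~\ref{iso}, the probability in (iii) is at most $e^{-cN}+e^{-\tau n^d/2}$. This suffices, since $d\ge p+1$.

For the lower bounds in (i) and (iii), \eqref{sup} shows that $\|F\|$ and $\|DF\|$ are at most $C\sqrt n$ on $S$ with probability at least $1/2$. On $S$ we have $Dh_\ell\succeq\sqrt{\ell n}\,I$ and $x^\top h_\ell(x)=\sqrt{\ell n}$. So, for a large constant $\ell$, the map $F+h_\ell$ is then strictly monotone and has margin at least $\beta\sqrt n$. Apply Lemma~\ref{shift}.

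For the lower bound in (ii), we use a first moment computation of the kind in \cite{Br,Fy}. Unit Z-eigenvectors are the zeros of the tangent field $F(x)-\xi x$, where $\xi=x^\top F(x)\sim N(0,1)$ is the eigenvalue. The derivative of this field is $\sqrt d\,\Gamma-\xi I$, where $\Gamma$ is a standard Gaussian matrix of size $k=n-1$ independent of $F(x)$. Distinct principal minors of $\Gamma$ are uncorrelated, so
\[
\E\det(\Gamma-tI)^2=k!\sum_{j\le k}t^{2j}/j!\le k!\,e^{t^2}.
\]
By the Kac--Rice formula \cite[Chapter 6]{AW}, the expected number of unit Z-eigenvectors with $\xi\le-\sqrt{\ell n}$ is at most
\[
{\rm vol}(S)\Big(\frac d{2\pi}\Big)^{k/2}\sqrt{k!}\ \E\big[e^{\xi^2/(2d)}{\bf 1}_{\{\xi^2\ge\ell n\}}\big]=\exp\Big(\frac n2\Big(\log d-\frac{d-1}d\,\ell\Big)+o(n)\Big).
\]
This tends to $0$ if $\ell>\frac d{d-1}\log d$. Adding $h_\ell$ raises every Z-eigenvalue by $\sqrt{\ell n}$. So $F+h_\ell$ is then given by a $\Zp$-tensor with probability tending to $1$, and Lemma~\ref{shift} completes the proof.
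\end{proof}

In odd order the two bounds meet.

\begin{theorem}\label{odd}
Let $m\ge9$ be odd. Then \eqref{main2} holds. The same asymptotic formula gives the probability that \eqref{TE} is unsolvable, for Gaussian $\A$ and any $b\ne0$. For $m=7$, both quantities are $\exp(-\Theta(n^4))$.
\end{theorem}

\begin{proof}
The upper bounds are \eqref{upper}. Since \eqref{TE} is a special case of \eqref{GTE}, it suffices to prove the lower bound for \eqref{TE}. After an orthogonal change of the equations, $b$ is a positive multiple of $(0,\dots,0,1)^\top$.

A solution of $(F+h_\ell)(z)=b$ gives a point $x\in S$ with
\[
F_1(x)=\cdots=F_{n-1}(x)=0,\qquad F_n(x)>\sqrt{\ell n}.
\]
The first $n-1$ equations have $2d^{(n-1)/2}$ solutions in $S$ on average \cite{SS}, and $F_n$ is independent of them. So the expected number of such points is at most $2d^{(n-1)/2}e^{-\ell n/2}$. This tends to $0$ for $\ell>\log d$. Apply Lemma~\ref{shift}.
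\end{proof}

Recall that a Kostlan--Shub--Smale polynomial of degree $d$ on $\R^n$ is the centered Gaussian polynomial with covariance $(1+x^\top x')^d$.

\begin{corollary}
Let $d\ge8$ be even. The probability that $n$ independent Kostlan--Shub--Smale polynomials of degree $d$ on $\R^n$ have no common real zero is
\[
\exp\Big(-\Big(\frac{\log d}{2(d-1)!!}+o(1)\Big)n^{d/2+1}\Big).
\]
\end{corollary}

\begin{proof}
The leading part is distributed as $F$ and is independent of the lower-order terms. Conditioning on those terms, we get the upper bound from Theorem~\ref{odd}.

For the lower bound, homogenize to $n+1$ variables and add $h_\ell$, which is constant on the unit sphere. Values and tangential derivatives at a point are independent. By the Kac--Rice formula and \cite{SS}, the expected number of zeros on the sphere is therefore $2d^{n/2}e^{-\ell n/2}$. Take $\ell>\log d$ and repeat the proof of Lemma~\ref{shift} in $n+1$ variables.
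\end{proof}

\begin{remark}
Some restriction on the order is necessary in Theorem~\ref{odd}. For $m=3$, equation \eqref{TE} is unsolvable whenever the quadratic form $b^\top\A x^2$ is negative definite. This has probability $\exp(-(\frac{\log3}4+o(1))n^2)$ \cite{BG,DM}. It is larger than \eqref{main2} would allow, because $\frac{\log3}4<\frac{\log2}2$.
\end{remark}

\section{Conclusion}\label{s6}

We have measured the class of $\Zp$-tensors and, in odd order, the probability that GTEs are unsolvable. In both cases the exponent has order $n^{\lfloor m/2\rfloor+1}$ once $m\ge7$. For odd $m\ge9$, adding a multiple of $\|x\|^{m-1}$ to one equation is asymptotically the cheapest way to remove all real solutions.

Two problems are left. The first is to close the gap between the constants in \eqref{main1}. The second is to treat $m\le6$, and in particular to remove the margin from Theorem~\ref{even}(iii) for $m=4,6$. Our argument tolerates harmonic perturbations of squared norm of order at most $n^{m-3}$, which is too little in those orders.

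\end{document}
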